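# LONG AND THIN MODAL SETS ARE HARD TO FIND

Claude

*Autonomous unpublished manuscript*

Suppose that all but a fraction $1/\log k$ of an absolutely continuous distribution on $\mathbb R^k$ lies in an ellipsoid of volume $v$ and axis ratio at most $\beta$. We ask for a set of any shape, with volume at most $\Gamma v$, which holds a fixed positive fraction of the probability. It is shown that for $\beta\ge\exp(k^\gamma)$, with $\gamma>0$ fixed, and $\Gamma=\beta^{1/2}$, every statistical query procedure needs $k^{c\log k/(\log\log k)^3}$ queries or the reciprocal accuracy. All polynomial-time procedures are excluded, for certain $\beta$ of subexponential size and larger $\Gamma$, under two cryptographic assumptions: hardness of learning with errors with subexponential modulus, and subexponential circular security of fully homomorphic encryption. Consequences for rotated rectangles, convex sets and density estimates are noted.

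*Key words and phrases.* Mode, minimum volume set, ellipsoid, statistical query, computational complexity.

## 1. Introduction

Let $F$ be an absolutely continuous distribution on $\mathbb R^k$. A direct way to find where $F$ is concentrated is to choose, from a class $\mathscr S$, a set of least volume containing a prescribed number of observations. Sager [18], [19] estimates the mode from such a set. When $\mathscr S$ is the class of ellipsoids, the set is Rousseeuw's minimum volume ellipsoid [17]. In [18] the members of $\mathscr S$ are kept from being long and thin, for reasons taken from the differentiation of measures, and it is suggested that more flexible classes will be harder to search. We show that in high dimension some restriction on thinness is needed for computation alone.

The closest earlier work is that of Gao, Shan, Srinivas and Vijayaraghavan. In [10] they find in polynomial time an ellipsoid whose volume is within $O(\beta)^{\gamma k}$ of that of the best ellipsoid of axis ratio $\beta$, at the price of multiplying the uncovered probability by $O(1/\gamma)$. Building on Hardt and Moitra [12], they also show that some dependence on $\beta$ is necessary under the small set expansion conjecture. That lower bound requires the answer to be an ellipsoid with almost the optimal coverage. The requirement on shape matters. For balls, the same authors show that allowing an answer of another shape overcomes NP-hardness [9]. One might therefore hope that a union of pieces, or a level set of a flexible density estimate, could compete with every ellipsoid.

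Our results go against this hope. The answer may have any shape. The ellipsoid holds probability tending to one, while the answer need hold only a fixed fraction, say one percent. Theorem 3.1 gives an unconditional superpolynomial lower bound for procedures which see the data through approximate averages. Theorem 4.1 covers all polynomial-time procedures, under two assumptions from lattice cryptography. Both concern axis ratios of at least $\exp(k^\gamma)$ for some $\gamma>0$. The obstacle is not a shortage of data, since exhaustive search over ellipsoids succeeds with $O(k^2)$ observations by the Vapnik–Chervonenkis inequality.

Several ingredients are known. Distributions hidden near many parallel hyperplanes appear in [16], [8] and [6], but there each hyperplane carries a vanishing share of the probability. Daniely [7] and Tiegel [20] pass to monomials of the data to prove that halfspaces are hard to learn. Our Lemma 2.3 is a version of the interpolation device used in [7] and, for matrices, in [1]. The use of decryption as a hard target goes back to Kearns and Valiant [14].

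Passing to monomials does not by itself give a lower bound for volume. The transformed data lie on a known surface of volume zero, so a small covering set is available for nothing. The new step here is to keep the data apparently uniform modulo one and to put the monomials into the integer parts. The integer parts are chosen to move almost all of the parallel hyperplanes onto a single one.

Section 2 develops this construction. Sections 3 and 4 prove the two theorems, and Section 5 treats other shapes and methods.

## 2. Lifting a distribution from the unit cube

Let $\lambda$ denote Lebesgue measure. We fix $\delta\in(0,1)$ throughout, and all limits are taken as $k\to\infty$.

**DEFINITION 2.1.** A *$\beta$-ellipsoid* has axis ratio at most $\beta$ and all semi-axes at least $1/\beta$. A pair $(F,v)$ is *$\beta$-admissible* if $F$ is absolutely continuous, is supported in $[-2^k,2^k]^k$, and satisfies
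$$F(E)\ge 1-1/\log k$$
for some $\beta$-ellipsoid $E$ with $\lambda(E)\le v$. A procedure is *$(\beta,\Gamma)$-competitive* if, for every such pair, given $v$ and access to $F$, it returns with probability at least $\delta$ a Borel set $S$ with
$$\lambda(S)\le\Gamma v,\qquad F(S)\ge\delta .$$

The bounds on the support and on the shortest axis ensure that, when $\log\beta$ is polynomial in $k$, the difficulty is not merely one of numerical precision.

**DEFINITION 2.2.** Write $k=m+p$ with $m,p\ge1$. Let $V$ be the volume of the ball of radius $k^2$ about the origin in $\mathbb R^m$. Obtain $U\in\mathbb Z^m$ by rounding down each coordinate of a uniform point of this ball. Let $Z=(Z',Z'')\in[0,1)^m\times[0,1)^p$ be independent of $U$. A *lift* of $Z$ is a vector
$$X=(Z'+U,\;Z''-K),$$
where $K\in\mathbb Z^p$ is random and may depend on $Z$ and $U$ in any way.

**LEMMA 2.1.** *If $Z$ has a density bounded by $B$, then every lift satisfies $P[X\in S]\le B\lambda(S)/V$ for all Borel $S$.*

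PROOF. Since $P[U=u]\le1/V$ for each $u$, the vector $(Z'+U,Z'')$ has density at most $B/V$. This vector equals $\pi(X)$, where $\pi$ reduces the last $p$ coordinates modulo one. The map $\pi$ is a translation on each of countably many pieces, so $\lambda(\pi(S))\le\lambda(S)$. ∎

**LEMMA 2.2.** *Let $R,H\ge1$ and $0<\tau\le1$. Single out $J$ of the last $p$ coordinates as pivots. Let $f_1,\dots,f_J$ be affine functions whose linear coefficients are at most $H$ in absolute value. Suppose that $f_j$ has a coefficient of absolute value at least one on the $j$th pivot, and zero on the other pivots. Then there is a $(2k^4H^2R/\tau)$-ellipsoid, of volume at most*
$$v=eV(4R\sqrt k)^p\,\tau^J, \tag{2.1}$$
*which contains every lift $X$ for which $0\le K_i<R$ for all $i$ and $|f_j(X)|\le\tau$ for all $j$.*

PROOF. Change coordinates by replacing the $j$th pivot with $f_j$, for each $j$. The determinant of this change is at least one in absolute value. Its linear part and the inverse of that part have entries bounded by $H$, hence norms at most $kH$.

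In the new coordinates $X=(A,Y)$, where $|A|\le\rho=k^2+\sqrt m$ and $|Y_i|\le h_i$. Here $h_i=\tau$ for pivots and $h_i=R$ otherwise. Hence
$$\frac mk\,\frac{|A|^2}{\rho^2}+\frac1k\sum_{i=1}^p\frac{Y_i^2}{h_i^2}\le1 .$$
If $\omega_k$ is the volume of the unit ball, this ellipsoid has volume
$$\omega_k\,\rho^m(k/m)^{m/2}k^{p/2}R^{p-J}\tau^J .$$
Now $\omega_k\le2^p\omega_m$, $\omega_m\rho^m\le eV$ and $(k/m)^{m/2}\le e^{p/2}$, which gives (2.1). The semi-axes lie between $\tau\sqrt k$ and $2k^2R\sqrt k$. Returning to the original coordinates does not increase the volume, and changes lengths by a factor of at most $kH$ in either direction. ∎

Thus a lift of a uniform $Z$ cannot be covered in volume much less than $V$, while a lift which nearly satisfies a linear equation can. We shall arrange such an equation through the choice of $K$.

Fix a function $g:\mathbb Z_q\to\{0,1\}$. A *word* is a pair $(\alpha,\alpha_0)\in\mathbb Z_q^\nu\times\mathbb Z_q$. Its *value* under the *key* $s\in\mathbb Z_q^\nu$ is $g(\alpha_0-\alpha\cdot s)$. The next lemma expresses this value, with high probability, as an exact linear function of features which do not involve the key.

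**LEMMA 2.3.** *Let $\nu,q\ge2$, $\ell=\lceil\log_2q\rceil$ and $0<\eta<1$, with $\log(4\ell/\eta)\le\nu$. Put*
$$\Delta=\lceil(\nu\log(4\ell/\eta))^{1/2}\rceil,\qquad D=4\ell\Delta,\qquad W=(\nu q)^{CD},$$
*where $C$ is a suitable absolute constant. There are an integer $d\le W$, a randomized map $\Phi$ from words to $\{0,1\}^d$, and vectors $w(s)\in\mathbb Z^d$ with $\|w(s)\|_1\le W$, such that for every key and every word*
$$P[\,w(s)\cdot\Phi(\alpha,\alpha_0)=g(\alpha_0-\alpha\cdot s)\,]\ge1-\eta .$$
*The map $\Phi$ does not depend on $s$. Both $\Phi$ and $w$ can be computed in time polynomial in $W$.*

PROOF. Choose $\alpha^1$ uniformly in $\mathbb Z_q^\nu$ and put $\alpha^2=\alpha-\alpha^1$, so that each of $\alpha^1,\alpha^2$ is uniform. Let $\Phi$ list all products of one indicator of the form $1[\alpha_0=t]$ and at most $D$ indicators of the form $1[\alpha^h_i=t']$. There are at most $q(2\nu q+1)^D$ such products.

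For $h=1,2$ and $0\le j<\ell$, let $B_{hij}$ be binary digit $j$ of $\alpha^h_is_i\bmod q$, and put $S_{hj}=\sum_iB_{hij}$. Then
$$\alpha\cdot s\equiv\sum_{h,j}2^jS_{hj}\pmod q .$$
Each $S_{hj}$ is a sum of $\nu$ independent indicators. Let $I_{hj}$ consist of the $2\Delta+1$ consecutive integers centered at an integer nearest to its mean. By Hoeffding's inequality, all $2\ell$ sums lie in their intervals with probability at least $1-\eta$.

For each $\alpha_0$, interpolate $g(\alpha_0-\sum2^jS_{hj})$ on the grid $\prod I_{hj}$ by products of Lagrange polynomials. The interpolant has total degree at most $D$. A Lagrange polynomial for consecutive integer nodes is, up to sign, a product of two binomial coefficients, so it takes integer values at all integers. On $[0,\nu]$ it is bounded by $(2\nu)^{2\Delta}$. The grid has at most $2^D$ points.

Regarded as a function of arbitrary bits $B_{hij}$, the interpolant is therefore integer-valued and bounded by $(4\nu)^D$. Its multilinear form has degree at most $D$. Each coefficient of that form is an alternating sum of at most $2^D$ values, hence an integer bounded by $(8\nu)^D$.

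Each $B_{hij}$ is a sum of at most $q$ indicators $1[\alpha_i^h=t']$. Substitute these sums, multiply by the indicator of the value of $\alpha_0$, and add over that value. The result is an integer combination of the coordinates of $\Phi$. Its coefficient vector $w(s)$ satisfies
$$\|w(s)\|_1\le q\,[\,8\nu q(2\nu\ell+1)\,]^D .$$
Every step is an explicit calculation of length $(\nu q)^{O(D)}$. ∎

The lemma will be used in the following way. Suppose that the values of the words $\mu_0,\dots,\mu_{L-1}$ are the binary digits of an integer $c$, and put
$$K(\mu)=\sum_{l=0}^{L-1}2^l\,\Phi(\mu_l). \tag{2.2}$$
The coordinates of $K(\mu)$ lie in $[0,2^L)$, and
$$P[\,w(s)\cdot K(\mu)=c\,]\ge1-L\eta . \tag{2.3}$$
We shall take $c$ to be the number of the hyperplane near which an observation falls. Subtracting $K(\mu)$ then moves the observation to hyperplane number zero.

## 3. Procedures based on averages

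We use the statistical query model of Kearns [13].

**DEFINITION 3.1.** A *query procedure of order $M$* chooses at most $M$ Borel functions $\psi:\mathbb R^k\to[0,1]$. For each it receives a number within $1/M$ of $\int\psi\,dF$. The choices may be adaptive and randomized, and computation is unlimited. Its guarantee must hold however the permitted errors are chosen.

**THEOREM 3.1.** *For every $\gamma\in(0,1)$ there is a $c>0$ such that, for all $k\ge k_0(\gamma,\delta)$ and all $\beta\ge\exp(k^\gamma)$, no query procedure of order*
$$M\le k^{\,c\log k/(\log\log k)^3}$$
*is $(\beta,\beta^{1/2})$-competitive.*

PROOF. We first construct a family of admissible distributions. Put
$$\nu=\Big\lfloor \frac{c_1(\log k)^2}{(\log\log k)^3}\Big\rfloor,\qquad N=2^{\lfloor\nu/2\rfloor},\qquad L=\lfloor\nu/2\rfloor+2 .$$
Apply Lemma 2.3 with $q=2$, $g$ the identity, and $\eta=1/(L\log k)$. Then $\log W=O(\nu^{1/2}(\log\log k)^{3/2})$. If $c_1=c_1(\gamma)$ is small, we have $W\le k^{\gamma/2}\le N$ for large $k$. Let $p=d+2$, $m=k-p$ and $\tau=\beta^{-3/4}$.

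The family is indexed by $\vartheta=(s,\sigma_0,\sigma_1)\in\mathbb Z_2^\nu\times[0,1]\times[0,N]$. Write $w=w(s)$. To draw from $F_\vartheta$, take independent uniform variables $Z'\in[0,1)^m$, $z\in[0,1)^d$ and $a,\xi\in[0,1)$. Put
$$u=N+\sigma_0+\sigma_1a+w\cdot z+\tau\xi,\qquad y=u-\lfloor u\rfloor .$$
Since $0\le u<4N=2^L$, the integer $\lfloor u\rfloor$ has binary digits $c_0,\dots,c_{L-1}$. Take independent uniform $r_l\in\mathbb Z_2^\nu$ and form the words $\mu_l=(r_l,\;r_l\cdot s+c_l)$. The observation is
$$X=(Z'+U,\;a,\;y,\;z-K(\mu)). \tag{3.1}$$

This is a lift of $(Z',a,y,z)$, which has density at most $1/\tau$. So $F_\vartheta$ is absolutely continuous by Lemma 2.1, and for large $k$ it is supported in $[-2^k,2^k]^k$. By (2.3), with probability at least $1-1/\log k$,
$$y-N-\sigma_0-\sigma_1a-w\cdot(z-K(\mu))=\tau\xi .$$
The left side is an affine function of $X$. Apply Lemma 2.2 with $J=1$, pivot $y$, $H=N$ and $R=4N$, and let $v$ be given by (2.1). We have $\log N=O((\log k)^2)$, $p=O(k^{\gamma/2})$ and $\log\beta\ge k^\gamma$. Hence, for large $k$, every pair $(F_\vartheta,v)$ is $\beta$-admissible and
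$$v\le V\beta^{-2/3}. \tag{3.2}$$

For comparison, let $F_0$ be the law of (3.1) when $Z',a,y,z$ and the words are all independent and uniform. It does not depend on $\vartheta$, and $F_0(S)\le\lambda(S)/V$ by Lemma 2.1.

**LEMMA 3.1.** *If $\vartheta$ is uniform on its range, then for every Borel $\psi:\mathbb R^k\to[0,1]$,*
$$\mathbb E\Big(\int\psi\,dF_\vartheta-\int\psi\,dF_0\Big)^2\le30\cdot2^{-\nu/4}.$$

PROOF. Averaging $\psi(X)$ over $Z'$, $U$ and the randomness of $\Phi$ gives a function $\varphi(a,y,z,\mu)$ with values in $[0,1]$, free of $\vartheta$. Let $\bar\varphi(a,y,z)$ be its average over uniform words.

Write a general word as $\mu_l=(r_l,b_l)$. For nonempty $I\subset\{0,\dots,L-1\}$ put
$$\chi_{I,s}(\mu)=\prod_{l\in I}(-1)^{b_l+r_l\cdot s}.$$
These characters are distinct for distinct pairs $(I,s)$. Let $\hat\varphi_{I,s}(a,y,z)$ be the corresponding Fourier coefficients of $\varphi$, and put $h_s=\sum_I\hat\varphi_{I,s}^2$. Bessel's inequality gives $\sum_sh_s\le1$ at every point.

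Under $F_\vartheta$, given $(a,z,\xi)$, the density of the words with respect to the uniform law is
$$\prod_l\big(1+(-1)^{b_l+r_l\cdot s+c_l}\big)=1+\sum_I\pm\chi_{I,s}.$$
The difference of integrals in the lemma is therefore $T_1+T_2$, where
$$T_1=\mathbb E[\bar\varphi(a,y,z)\mid\vartheta]-\int\psi\,dF_0,\qquad T_2=\mathbb E\Big[\sum_I\pm\hat\varphi_{I,s}(a,y,z)\Bigm|\vartheta\Big].$$
The signs depend on $\vartheta$ and on $(a,z,\xi)$. Whatever they are, the Cauchy–Schwarz inequality gives $T_2^2\le2^L\,\mathbb E[h_s(a,y,z)\mid\vartheta]$. After averaging over $\sigma_0$, the variable $y$ is uniform and independent of $(s,a,z)$. Thus
$$\mathbb ET_2^2\le2^{L-\nu}\le4\cdot2^{-\nu/2}.$$

For $T_1$, take two conditionally independent draws with the same $\vartheta$, and mark the second by primes. With $\varphi_0=\bar\varphi-\int\psi\,dF_0$,
$$\mathbb ET_1^2=\mathbb E\,\varphi_0(a,y,z)\,\varphi_0(a',y',z').$$
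Condition on everything except $\sigma_0$ and $\sigma_1$. Then $y$ is uniform and independent of $\sigma_1$, while $y'-y$ equals $\sigma_1(a'-a)$ plus a constant, modulo one. So $(y,y')$ is within total variation distance $1/(N|a-a'|)$ of an independent uniform pair. For such a pair the displayed expectation would vanish. Since $|\varphi_0|\le1$ and $P[\,|a-a'|<N^{-1/2}]\le2N^{-1/2}$, we obtain $\mathbb ET_1^2\le6N^{-1/2}$. The lemma follows from $(T_1+T_2)^2\le2T_1^2+2T_2^2$. ∎

We return to the theorem. Choose $c$ so small that $M\le2^{\nu/16}$. When the distribution is $F_\vartheta$, answer each query with $\int\psi\,dF_0$ if that answer is permitted, and with the true value otherwise.

Fix the random choices of the procedure and run it with the exact answers from $F_0$. This determines at most $M$ queries and a set $S$, none of which depends on $\vartheta$. Apply Lemma 3.1 and Markov's inequality to these queries and to $1_S$. Outside a set of $\vartheta$ of probability at most
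$$30(M+1)M^2\,2^{-\nu/4}=o(1),$$
all of their $F_\vartheta$-integrals are within $1/M$ of their $F_0$-integrals. Here we may suppose that $M=2^{\nu/16}$, since raising the order only helps the procedure.

For the remaining $\vartheta$ the procedure returns this same $S$. If $\lambda(S)\le\beta^{1/2}v$, then (3.2) gives
$$F_\vartheta(S)\le\beta^{-1/6}+1/M<\delta .$$
The probability of success, averaged over $\vartheta$, thus tends to zero. For large $k$ it is less than $\delta$ for some $\vartheta$. This completes the proof. ∎

## 4. Procedures of polynomial size

Query bounds do not cover methods such as lattice reduction, which can sometimes find very thin structures that averages miss [21]. We therefore treat unrestricted procedures as well.

**DEFINITION 4.1.** A *procedure of polynomial size* is a family of randomized Boolean circuits, of size polynomial in $k$, which read binary digits of independent observations from $F$ and of a point $x$. Given the observations and the random bits, the set $S$ returned consists of the points $x$ which are accepted.

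This includes every polynomial-time method whose answer has a polynomial-time membership test. In what follows, $h$ is one of the functions
$$h(m)=\lceil m^\gamma\rceil\quad(0<\gamma<1),\qquad\text{or}\qquad h(m)=\lceil m/(\log m)^{a}\rceil\quad(a\ge2). \tag{4.1}$$
The *advantage* of a circuit in distinguishing two laws is the absolute difference of its acceptance probabilities.

**ASSUMPTION A($h$).** There are distributions $\chi_m$ on the integers of $[-m,m]$ with the following property. Let $Q=2^{h(m)}$ and draw $t$ from $\chi_m^{\otimes m}$. Consider polynomially many pairs $(x,\;t\cdot x+e\bmod Q)$, each with a fresh uniform $x\in\mathbb Z_Q^m$ and a fresh $e$ from $\chi_m$. Circuits of polynomial size have advantage $m^{-\omega(1)}$ in distinguishing these from uniform pairs.

This is Regev's learning with errors assumption [16], in the short-secret form of [3]. Its relation to worst-case lattice problems is established in [16] and [15].

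**ASSUMPTION B.** There are a constant $\zeta>0$ and, for each large $\nu$, a public-key encryption scheme for bits with the following properties. The secret key is $s\in\mathbb Z_q^\nu$, where $q$ is polynomial in $\nu$. Key generation and encryption take polynomial time.

(a) Given the public key, encryptions of the bits of a string $T$, and a Boolean circuit $G$ with one output, one can compute a word whose value under $s$ is $G(s,T)$. The time is polynomial in $\nu$ and the size of $G$. The function $g$ defining the value is fixed by the scheme.

(b) Circuits of size $2^{\nu^{1/2+\zeta}}$, given the public key, have advantage at most $2^{-\nu^{1/2+\zeta}}$ in distinguishing an encryption of 0 from an encryption of 1.

Property (a) is supplied by fully homomorphic encryption with polynomial modulus [5], [2], when the public key contains encryptions of the bits of $s$, as in Gentry's bootstrapping [11]. The unproved part is (b), the subexponential *circular security* of such a scheme. It is not known to follow from Assumption A. The use of an encrypted key to encrypt arbitrary functions of that key is noted in [4].

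**THEOREM 4.1.** *Let $h$ be as in (4.1), and suppose that Assumptions A($h$) and B hold. Let $b>0$ be fixed, and put*
$$\beta=4^{h(k)},\qquad\Gamma=\beta^{(\log k)^b}.$$
*Then no procedure of polynomial size is $(\beta,\Gamma)$-competitive for infinitely many $k$.*

PROOF. We define a lift which can be computed from public information, show that it carries the pairs of Assumption A into a small ellipsoid, and then turn a competitive procedure into a distinguisher.

Put
$$\nu=\lceil(\log k)^{2/(1+\zeta)}\rceil,\qquad J=\lceil3(\log k)^b\rceil,\qquad L=\lceil6\log_2k\rceil .$$
Apply Lemma 2.3 to the scheme of Assumption B with $\eta=1/(JL\log k)$. Then
$$\log W=O(\nu^{1/2}(\log\log k)^3)=o(\log k),$$
so $d\le W=k^{o(1)}$. Let $p=Jd$, $m=k-p$ and $Q=2^{h(m)}$. Note that $h(m)\sim h(k)$.

Generate a secret key $s$ and its public key, and write $w=w(s)$. Some word has value one, so $w\ne0$ by Lemma 2.3. Independently, draw a $p\times m$ matrix $T$ with independent entries from $\chi_m$, and let $\hat T$ be an encryption of its bits. We divide vectors of length $p$, and the rows of $T$, into $J$ blocks of length $d$, indicated by a subscript $j$.

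*The lift.* Given $(x,z)\in\{0,\dots,Q-1\}^m\times\{0,\dots,Q-1\}^p$, draw $U$ as in Definition 2.2. Consider the following calculation with input $(s,T)$. Round each coordinate of
$$z/Q-T(x/Q+U)$$
to the nearest integer, obtaining $\kappa\in\mathbb Z^p$, and form
$$c_j=\big(w(s)\cdot\kappa_j+2^{L-1}\big)\bmod2^L,\qquad j=1,\dots,J.$$
Each binary digit of each $c_j$ is computed by a circuit of size polynomial in $k$, in which $x,z,U$ are constants. By B(a), the public key and $\hat T$ suffice to produce words having these digits as their values. Form $K_j$ from the words for $c_j$ by (2.2). Finally, take $\xi=(\xi',\xi'')$ uniform on $[0,1)^k$ and put
$$X=(A,Y)=\Big(\frac{x+\xi'}Q+U,\ \ \frac{z+\xi''}Q-K\Big).$$
The same operations can be run with encryptions of zeros in place of $\hat T$.

Condition on the keys, $T$ and $\hat T$. Let $F_0$ be the law of $X$ when $(x,z)$ is uniform. Then $X$ is a lift of a uniform vector, so
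$$F_0(S)\le\lambda(S)/V . \tag{4.2}$$
Call $(x,z)$ *structured* if $x$ is uniform and $z=Tx+e\bmod Q$, with $e$ drawn from $\chi_m^{\otimes p}$. Let $F$ be the law of $X$ for a structured pair. It is absolutely continuous by Lemma 2.1 with $B=Q^k$, and for large $k$ it is supported in $[-2^k,2^k]^k$.

*The ellipsoid.* For a structured pair and large $k$,
$$z/Q-T(x/Q+U)=\kappa+e/Q,\qquad\|\kappa\|_\infty\le3k^4 .$$
Hence $|w\cdot\kappa_j|<2^{L-1}$, and the reduction modulo $2^L$ has no effect. By (2.3), with probability at least $1-JL\eta=1-1/\log k$, we have $w\cdot K_j=w\cdot\kappa_j+2^{L-1}$ for every $j$. On this event the affine functions
$$f_j(A,Y)=w\cdot(Y_j-T_jA)+2^{L-1}$$
satisfy
$$|f_j(X)|=\frac{|w\cdot(e_j+\xi''_j-T_j\xi')|}Q\le\frac{W(m+1+m^2)}Q\le\frac{k^3}Q .$$
In each block, choose as pivot a coordinate at which the integer vector $w$ is nonzero. Apply Lemma 2.2 with $\tau=k^3/Q$, $H=k^2$ and $R=2^L$, and let $v$ be given by (2.1). This $v$ depends only on $k$. Since $2k^4H^2R/\tau\le k^{O(1)}Q\le\beta$, the pair $(F,v)$ is $\beta$-admissible. Moreover $p\log k=o(h(k))$, so
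$$\Gamma v/V\le2^{\,2h(k)(\log k)^b-(1-o(1))Jh(k)}\longrightarrow0 . \tag{4.3}$$

*The distinguisher.* Suppose that a competitive procedure uses $n$ observations. Our circuit receives a public key, an encrypted matrix and $n+k$ pairs $(x,z)$. It lifts the first $n$ pairs and runs the procedure on them, obtaining $S$. It then lifts the remaining $k$ pairs, and also $k$ uniform pairs of its own. It accepts if the proportion of the former which fall in $S$ exceeds that of the latter by more than $\delta/2$.

This circuit has polynomial size. Its auxiliary random choices, including $U$ and the digits of $\xi$ which are read, are independent of its input. In any comparison of two input laws they can therefore be fixed without loss of advantage. Consider three input laws:

1. the matrix encrypted is $T$, and the pairs are structured by $T$;
2. the matrix encrypted is zero, and the pairs are structured by $T$;
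3. the matrix encrypted is zero, and the pairs are uniform.

Under the first law, with probability at least $\delta$ we have $F(S)\ge\delta$ and $\lambda(S)\le\Gamma v$. In that case $F_0(S)=o(1)$ by (4.2) and (4.3). By Chebyshev's inequality, the circuit accepts with probability at least $\delta-o(1)$.

Under the third law, given the keys, the encrypted matrix and $S$, the two test batches are independent samples from one distribution. The circuit accepts with probability $o(1)$.

To pass from the first law to the second, change the polynomially many encrypted bits one at a time. The matrix $T$ is independent of the keys, and
$$\nu^{1/2+\zeta}\ge(\log k)^{(1+2\zeta)/(1+\zeta)},$$
so $2^{\nu^{1/2+\zeta}}$ eventually exceeds every power of $k$. By B(b), the acceptance probability changes by $o(1)$.

To pass from the second law to the third, replace the $p$ coordinates of $z$ by uniform ones, one coordinate at a time in all the pairs. The rows of $T$ are independent, and the encrypted matrix no longer involves $T$. Each step is thus an instance of Assumption A($h$), and the total change is again $o(1)$. This contradiction proves the theorem. ∎

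REMARKS. Circular security enters at one place: the number $c_j$ of the hyperplane depends on $w(s)$, and so on the key which conceals it. In Lemma 3.1 the same dependence affects only the signs of Fourier coefficients, which is why no assumption is needed there.

## 5. Some special classes and methods

The theorems pass to any class which contains good approximations to ellipsoids. Call $\mathscr S$ *rich* if every ellipsoid lies in a member of $\mathscr S$ of at most $k^k$ times its volume. Rectangles of arbitrary orientation, simplices and convex sets are rich classes. So are the polynomial regions of [18], with degree bound at least two, once the restriction on thinness is removed.

**COROLLARY 5.1.** *Let $\mathscr S$ be rich, let $C\ge2$ be fixed, and put*
$$v(F)=\inf\{\lambda(A):A\in\mathscr S,\ F(A)\ge1-1/\log k\}.$$
*Consider the task of returning, with probability at least $\delta$, a Borel set $S$ with $F(S)\ge\delta$ and $\lambda(S)\le\Gamma v(F)$. For large $k$ the following hold.*

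(a) *With $\Gamma=\exp(k^C)$, no query procedure of order $k^{c\log k/(\log\log k)^3}$ performs this task for all $F$ occurring in $\exp(4k^C)$-admissible pairs. Here $c>0$ is an absolute constant.*

(b) *Suppose that Assumptions A($h$) and B hold with $h(m)=\lceil m/(\log m)^a\rceil$ for some $a\ge2$. With $\Gamma=k^{Ck}$, no procedure of polynomial size performs this task for all $F$ occurring in $4^{h(k)}$-admissible pairs.*

PROOF. For an admissible pair $(F,v)$ we have $v(F)\le k^kv$. A procedure which performs the task is therefore $(\beta,k^k\Gamma)$-competitive for the stated $\beta$. For (a), apply Theorem 3.1 with $\gamma=\frac12$. For (b), apply Theorem 4.1 with $b=a+2$. ∎

In [9] and [10] sets are compared through $\lambda(S)^{1/k}$. On that scale, part (b) excludes every polynomial factor.

Methods which estimate a density first, called indirect in [18], fare no better. If $\hat f\ge0$ and $\int\hat f\le1$, then the set $\{\hat f\ge1/(\Gamma v)\}$ has volume at most $\Gamma v$. So, under the hypotheses of either theorem, an estimate computed with the resources allowed there cannot be guaranteed to reach this height on a fraction $\delta$ of the population. The uniform density on the ellipsoid exceeds that height by a factor of at least $\Gamma$ on almost all of the population.

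Our results concern the modal set in growing dimension. They do not affect the consistency, for fixed $k$, of a point chosen from it. They also leave three questions open: whether polynomial axis ratios are already hard, whether circular security can be removed from Theorem 4.1, and whether the quasi-polynomial bound of Theorem 3.1 can be attained.
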